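# HYPERCOVER: PROVABLE FEATURE LEARNING FOR EXPLORATION WITH A HYPERMODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

HyperDQN trains a feature network together with a linear hypermodel on randomly perturbed targets. Its premise is that such a least-squares loss can discover the features that exploration needs. However, the known guarantees for hypermodels keep the features fixed, and the oracle-efficient model-free methods for low-rank MDPs learn features adversarially. We show that the hypermodel loss is enough, provided the same perturbation is attached to both ends of a transition. Our algorithm, *HyperCover*, applies to every MDP of rank $d$ with $A$ actions and horizon $H$ whose unknown features lie in a class $\Phi$. It finds an $\varepsilon$-optimal policy from $\tilde O(\mathrm{poly}(d,A,H)\log|\Phi|/\varepsilon^2)$ episodes, and it searches $\Phi$ only by minimizing squared error. We also prove a converse. With index dimension below $c\log|\Phi|$, or with separately trained scalar networks, every black-box algorithm needs $|\Phi|^{\Omega(1)}$ operations on some MDP of rank two. Thus, for constant $d$ and $A$, the index dimension required to learn features is $\Theta(\log|\Phi|)$.

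## 1 INTRODUCTION

An agent that explores efficiently must recognize which situations are new. When good features are given, Bayesian linear regression provides this information, as in RLSVI (Osband et al., 2016b). In deep reinforcement learning (RL), the features must be learned from the agent's own data, often before any reward has been seen.

Li et al. (2022) proposed HyperDQN for this setting. A linear hypermodel maps a Gaussian index $z\in\mathbb R^M$ to last-layer weights, and the hidden layers are trained with it on randomly perturbed targets. They argue that features which serve many indices at once should be good ones. Their theorem, however, concerns fixed features, and they attribute their failure on Montezuma's Revenge to a lack of feedback for feature learning. This leaves a basic question. *Can least-squares training of a hypermodel learn the features needed for deep exploration?* There are two obstacles.

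1) **Ordinary regression is too weak.** Golowich et al. (2024) show that a scalar regression oracle does not suffice for RL in block MDPs, because the agent cannot construct informative labels. Oracle-efficient model-free algorithms for low-rank MDPs therefore let an adversary choose the labels (Modi et al., 2024; Mhammedi et al., 2023).

2) **The perturbations are pure noise.** With independent perturbations, a calibrated hypermodel explains the same amount of noise with every feature map (Section 4.2).

In this work, we overcome both obstacles by giving two consecutive state-action pairs the *same* random label. A hypermodel shared by the two stages then fits more noise exactly when the features at one stage predict those at the next. Our results are as follows.

- First, hypermodel regression suffices for reward-free exploration in every low-rank MDP with unknown features (Theorem 1). No adversarial training, transition model, latent-variable structure or reachability assumption is used. To our knowledge, this is the first such guarantee for an algorithm that only minimizes squared error over networks with a single state-action input.

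- Second, a large index is necessary (Theorem 2). If $M\le c\log|\Phi|$, then no choice of labels helps, even if the agent can also exactly minimize arbitrary losses on one stage at a time. The two theorems match up to a constant factor when $d$ and $A$ are constant.

- Finally, the theorems give an exponential separation in oracle complexity between a hypermodel and an ensemble of separately trained scalar networks. The advantage comes entirely from sharing the learned features, since with fixed features the loss splits into $M$ scalar regressions.

## 2 BACKGROUND

**Markov decision process.** An episode has stages $h=1,\dots,H$, with disjoint state spaces, $A$ actions and a fixed initial distribution. We write $x=(s,a)$ and $P_hv(x)=\mathbb E[v(s_{h+1})\mid x_h=x]$. Reward functions $r_h(x)\in[0,1]$ are fixed in advance but need not be revealed until exploration ends. The value of a policy is $J(\pi)=\mathbb E^\pi\sum_h r_h(x_h)$.

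**Low-rank MDP.** We use the standard model of Agarwal et al. (2020b).

**Assumption 1.** *The class $\Phi$ consists of $N$ maps from state-action pairs to the unit ball of $\mathbb R^d$. For each $h<H$ there are an unknown $\phi_h^\star\in\Phi$ and an unknown linear map $\mu_h$ such that $P_hv=\langle\phi^\star_h,\mu_h(v)\rangle$ for all bounded $v$. Moreover, $\|\mu_h(v)\|\le\sqrt d$ whenever $0\le v\le1$.*

No class containing $\mu_h$ is given. This is the sense in which the problem is model-free.

**Scalar regression.** The *scalar fit* of labels $y_i\in\mathbb R$ on inputs $x_i$ is the function $\langle\phi,w\rangle$ that minimizes
$$\sum_i\big(y_i-\langle\phi(x_i),w\rangle\big)^2+\lambda_0\|w\|^2\qquad\text{over }\phi\in\Phi,\ w\in\mathbb R^d.\tag{2.1}$$
This is the problem that DQN solves while its target network is frozen.

## 3 RELATED WORK

**Hypermodels and ensembles.** Hypermodels were introduced for exploration by Dwaracherla et al. (2020), as an alternative to ensembles (Osband et al., 2016a). Regret bounds are known for tabular MDPs (Li et al., 2024) and linear bandits (Li et al., 2025; see Janz et al., 2026, for ensembles). These analyses fix the features, and the index dimension controls only the accuracy of the posterior approximation.

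**Feature learning in RL.** FLAMBE (Agarwal et al., 2020b) and Rep-UCB (Uehara et al., 2022) fit both factors of the transition kernel. For block MDPs, regression on *pairs* of observations suffices (Misra et al., 2020; Rohatgi & Foster, 2025). MOFFLE (Modi et al., 2024), BRIEE (Zhang et al., 2022) and VoX (Mhammedi et al., 2023) use a min-max objective. VoX is the closest work. It treats general low-rank MDPs, with a stated bound of $\tilde O(d^{13}A^2H^6(d+\log N)/\varepsilon^2)$ episodes. Our improvement concerns the optimization problem that must be solved. Our exponents of $A$ and $H$ are worse.

We borrow several tools from this literature. The one-step-back inequality is from Agarwal et al. (2020b) and Uehara et al. (2022). Adding one badly predicted test function at a time follows Modi et al. (2024). Controlling stage $h+2$ through features at stage $h$, and comparing with truncated policies, follow Mhammedi et al. (2023). Growing a policy cover with elliptical bonuses follows Agarwal et al. (2020a).

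**Oracle lower bounds.** Golowich et al. (2024) use a cryptographic assumption to rule out an oracle that returns statistically accurate scalar predictions. Our hard instance adopts their idea that all open-loop policies should look alike, and it hides the true feature in a random class in the manner of Hazan & Koren (2016). Our bound is black-box and unconditional. It also covers exact minimization and vector labels. Rohatgi & Foster (2025) give evidence that *realizable* scalar regression is insufficient for low-rank MDPs. This is consistent with our results, since we fit non-realizable vector labels.

**Random targets.** Arbitrary or random targets have been used to train representations by Dosovitskiy et al. (2014) and Bojanowski & Joulin (2017), and in RL by Lyle et al. (2021). The link between reduced-rank regression and canonical correlations is classical (Izenman, 1975). These works do not give exploration guarantees.

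## 4 METHODOLOGY

### 4.1 ARCHITECTURE DESIGN

Fix any width $m\in\{1,\dots,d\}$. At stage $h$, the hidden layers compute $W_h^\top\phi_h(x)$, where $\phi_h\in\Phi$ and $W_h\in\mathbb R^{d\times m}$. One linear hypermodel $\nu\in\mathbb R^{m\times M}$, shared by the stages, maps $z\sim\mathcal N(0,I_M)$ to the last-layer weights $\nu z$.

Given inputs $x_{h,i}$, labels $y_{h,i}\in\mathbb R^M$, prior matrices $G_h\in\mathbb R^{d\times M}$ and scales $\lambda_h>0$ for some set of stages, *hypermodel regression* minimizes
$$\sum_h\mathbb E_z\Big[\sum_i\big(y_{h,i}^\top z-\phi_h(x_{h,i})^\top W_h\nu z\big)^2+\big\|G_hz-\sqrt{\lambda_h}\,W_h\nu z\big\|^2\Big]\tag{4.1}$$
over $(\phi_h,W_h)_h$ and $\nu$. This is the perturbation-fitting part of the objective of Li et al. (2022, Eq. (B.5)). The hidden layers are trainable, and the prior acts on the effective weights $W_h\nu z$.

The *gain* of a solution is the loss of the zero predictor minus its own loss. A solver is *$\eta$-accurate* if its gain is always at least $1-\eta$ times the best gain. Let $F_h$ and $Y_h$ have rows $\phi_h(x_{h,i})^\top$ and $y_{h,i}^\top$, and put $\Lambda_h=F_h^\top F_h+\lambda_hI$.

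**Lemma 1.** *Fix the maps $\phi_h$, and let $Z$ stack the blocks*
$$Z_h=\Lambda_h^{-1/2}\big(F_h^\top Y_h+\sqrt{\lambda_h}\,G_h\big).$$
*The best gain is the sum of the $m$ largest eigenvalues of $ZZ^\top$. If $\nu$ is also fixed and has orthonormal rows, the best gain is $\|Z\nu^\top\|_F^2$.*

*Proof.* Let $X$ stack the blocks $\Lambda_h^{1/2}W_h\nu$. Integrating over $z$ shows that the gain equals $\|Z\|_F^2-\|Z-X\|_F^2$. The matrix $X$ ranges over all matrices of rank at most $m$, so the first claim is the Eckart–Young theorem. For fixed $\nu$, the best choice is $X=Z\nu^\top\nu$. □

### 4.2 DIFFERENCES WITH LI ET AL. (2022): WHY INDEPENDENT PERTURBATIONS SELECT NOTHING

Li et al. (2022) draw a separate perturbation for every transition. Suppose accordingly that all entries of $Y_h$ and $G_h$ are independent $\mathcal N(0,1/M)$. Then $\mathbb E[ZZ^\top]=I$, which is the covariance identity of their Theorem 1 in whitened coordinates. The identity holds for *every* choice of features. By Lemma 1, the best gain of each choice tends to $m$ as $M$ grows, so the noise favors none of them.

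We keep the diagonal blocks of $\mathbb E[ZZ^\top]$ and put a signal in the off-diagonal blocks. Since the diagonal is the same for all features, this signal alone determines the minimizer.

### 4.3 TRAINING OBJECTIVE

Let $(x_i,x_i')$ be consecutive state-action pairs. Let $\psi$ be the vector of features found so far, and let $\Psi$ have rows $\psi(x_i)^\top$. The residual operator of ridge regression on these features is
$$B=(I+\Psi\Psi^\top/\tau^2)^{-1}=I-\Psi\Gamma^{-1}\Psi^\top,\qquad\Gamma=\Psi^\top\Psi+\tau^2I.\tag{4.2}$$
Draw $\Xi,\tilde\Xi,G,G'$ with independent $\mathcal N(0,1/M)$ entries. Label the inputs $x_i$ and $x_i'$, respectively, by the rows of
$$Y=B\,\Xi+(I-B^2)^{1/2}\,\tilde\Xi,\qquad Y'=\Xi.\tag{4.3}$$
Initially $B=I$, so both ends of a transition receive the same label. Later, the part of the noise that the current features explain is replaced by fresh noise.

Use scales $\lambda$ and $\lambda'$ at the two stages, and let primes denote quantities of the second stage. For a candidate pair $(\phi,\phi')$, the columns of $Z$ are independent centered Gaussians, and
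$$\mathbb E[ZZ^\top]=\Omega:=\begin{pmatrix}I&K\\K^\top&I\end{pmatrix},\qquad K=K(\phi,\phi')=\Lambda^{-1/2}F^\top BF'\Lambda'^{-1/2}.\tag{4.4}$$
The eigenvalues of $\Omega$ are $1$ plus or minus the singular values of $K$. Hence *minimizing* (4.1) finds a next-step function that some member of $\Phi$ predicts but $\psi$ does not. Earlier methods assign this search to an adversary.

### 4.4 THEORETICAL GUARANTEE

Let $L$ be of order $\log(2NdAH/(\varepsilon\delta))$.

**Theorem 1** (Informal). *Under Assumption 1, HyperCover returns an $\varepsilon$-optimal policy with probability $1-\delta$ after $\tilde O(\mathrm{poly}(d,A,H)L/\varepsilon^2)$ episodes. It solves $\tilde O(d^2H^2)$ regressions of the forms (2.1) and (4.1). For the latter, index dimension $\mathrm{poly}(d,A)L$ and accuracy $1/\mathrm{poly}(d,A)$ suffice.*

**Theorem 2** (Informal). *There are MDPs with $d=A=2$ and optimal value $1$ on which any black-box learner, using $q$ operations and an $\eta$-accurate solver of index dimension $M$, ever collects a reward with probability at most*
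$$q\big(2^{2-H}+H(5/\eta)^{2M}/N\big).$$

Appendices B and C contain the formal statements and proofs. Together they locate the threshold.

**Corollary 1.** *Let $d=A=2$, $N=2^H$, $\varepsilon=\delta=1/4$ and $\eta=10^{-6}$. There are absolute constants $c,C>0$ such that $\mathrm{poly}(H)$ operations suffice when $M=\lceil C\log N\rceil$, whereas $\sqrt N/(10H)$ operations are necessary when $M\le c\log N$. The count includes one execution of the returned policy.*

*Proof.* The first claim is Theorem 1. For the second, choose $c$ so that $(5/\eta)^{2M}\le\sqrt N$. Executing the returned policy collects the reward with probability at least $9/16$, while Theorem 2 bounds this probability by $5qH/\sqrt N$. □

**Remark 1.** *Theorem 1 is a reduction to least-squares optimization. It does not say that gradient descent solves (4.1), and it is not a guarantee for HyperDQN as implemented. Our algorithm couples the perturbations, separates feature learning from planning, and explores through an intrinsic reward.*

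### 4.5 THE ALGORITHM

HyperCover maintains a list of policies. Each round collects data with them, learns features by repeatedly fitting the labels (4.3), and adds a policy that seeks a large last-layer posterior standard deviation. Appendix A gives the details. Two properties make this work.

- **Linear test functions suffice.** Objective (4.1) searches only over functions $\langle\phi',\theta\rangle$, with no maximum over actions. The expected uncertainty at the following stage has this form. It is also nonnegative, so a uniform action dominates every policy up to a factor $A$.
- **Relative accuracy suffices.** The test functions that matter are small on the data. We therefore need to predict them only to a fixed relative accuracy, and $M$ need not grow polynomially in $1/\varepsilon$.

Table 1: How oracle-efficient methods learn features.

| Method | MDP class | Model-free | Training problem |
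|---|---|:-:|---|
| FLAMBE, Rep-UCB | low-rank | ✗ | maximum likelihood |
| Misra et al.; Rohatgi & Foster | block | ✓ | regression on pairs of inputs |
| MOFFLE, BRIEE, VoX | low-rank or a subclass | ✓ | min-max |
| **HyperCover** | low-rank | ✓ | least squares on single inputs |

## 5 CONCLUSION AND FUTURE WORK

We have shown that a hypermodel fitted to shared noise learns the features needed to explore any low-rank MDP, and that its index dimension must grow like $\log|\Phi|$ to do so.

Our polynomial factors are large, and we prove no regret bound. It also remains open whether HyperDQN benefits from this mechanism without modification. Its fixed prior network enters the target of one transition and the prediction of the next, which couples consecutive labels in a similar way.

## REFERENCES

- A. Agarwal, M. Henaff, S. Kakade, W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS, 2020a.
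- A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020b.
- P. Bojanowski, A. Joulin. Unsupervised learning by predicting noise. ICML, 2017.
- A. Dosovitskiy, J. Springenberg, M. Riedmiller, T. Brox. Discriminative unsupervised feature learning with convolutional neural networks. NeurIPS, 2014.
- V. Dwaracherla, X. Lu, M. Ibrahimi, I. Osband, Z. Wen, B. Van Roy. Hypermodels for exploration. ICLR, 2020.
- N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction. arXiv:2404.03774, 2024.
- E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.
- A. Izenman. Reduced-rank regression for the multivariate linear model. J. Multivariate Analysis, 1975.
- D. Janz, A. Akhavan, C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.
- Y. Li, J. Xu, L. Han, Z.-Q. Luo. Q-Star meets scalable posterior sampling. ICML, 2024.
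- Y. Li, J. Xu, B. Wang, Z.-Q. Luo. Scalable exploration via Ensemble++. NeurIPS, 2025.
- Z. Li, Y. Li, Y. Zhang, T. Zhang, Z.-Q. Luo. HyperDQN: A randomized exploration method for deep reinforcement learning. ICLR, 2022.
- C. Lyle, M. Rowland, G. Ostrovski, W. Dabney. On the effect of auxiliary tasks on representation dynamics. AISTATS, 2021.
- Z. Mhammedi, A. Block, D. Foster, A. Rakhlin. Efficient model-free exploration in low-rank MDPs. arXiv:2307.03997, 2023.
- D. Misra, M. Henaff, A. Krishnamurthy, J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML, 2020.
- A. Modi, J. Chen, A. Krishnamurthy, N. Jiang, A. Agarwal. Model-free representation learning and exploration in low-rank MDPs. JMLR, 2024.
- I. Osband, C. Blundell, A. Pritzel, B. Van Roy. Deep exploration via bootstrapped DQN. NeurIPS, 2016a.
- I. Osband, B. Van Roy, Z. Wen. Generalization and exploration via randomized value functions. ICML, 2016b.
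- D. Rohatgi, D. Foster. Necessary and sufficient oracles. arXiv:2502.08632, 2025.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- M. Uehara, X. Zhang, W. Sun. Representation learning for online and offline RL in low-rank MDPs. ICLR, 2022.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- X. Zhang, Y. Song, M. Uehara, M. Wang, A. Agarwal, W. Sun. Efficient reinforcement learning in block MDPs. ICML, 2022.

# APPENDIX

## A ALGORITHM DETAILS

### A.1 DATA COLLECTION AND PROCEDURES

Round $t$ starts with policies $\pi_0,\dots,\pi_{t-1}$, where $\pi_0$ is uniform. Let $\pi_i^j$ follow $\pi_i$ at stages $1,\dots,j$ and act uniformly afterwards. A *round-$t$ sample* consists of independent datasets $\mathcal D_1,\dots,\mathcal D_{H-1}$. To form $\mathcal D_h$, run $n$ fresh episodes of $\pi_i^j$ for each $0\le i<t$ and $0\le j<h$, and record $(x_h,x_{h+1})$.

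**Algorithm 1** Features$(\mathcal D_h)$

Start with an empty feature vector $\psi$. While $\psi$ has fewer than $k$ coordinates:

1. Form $B$ by (4.2), and draw the labels (4.3) and the priors $G,G'$ afresh.
2. Solve (4.1) on the two stages, obtaining $(\phi,\phi')$.
3. If $\|K(\phi,\phi')\|<\tau$, leave the loop.
4. Let $v$ be a unit top right singular vector of $K(\phi,\phi')$, and set $\theta=\Lambda'^{-1/2}v$.
5. Append to $\psi$ the scalar fit of the labels $\langle\phi'(x_i'),\theta\rangle$ on the inputs $x_i$.

Return $\sigma_h(x)=\|\psi(x)\|_{\Gamma^{-1}}$, which is zero if $\psi$ is empty.

**Algorithm 2** Plan$(r,\mathcal D)$

1. Set $Q_H=r_H$, and write $V_h=\max_aQ_h(\cdot,a)$.
2. For $h=H-1,\dots,1$, let $\hat p_h$ be the scalar fit of $V_{h+1}(s_i')$ on $x_i$ in $\mathcal D_h$, clipped to $[0,H-h]$. Set $Q_h=r_h+\hat p_h$.
3. Return the greedy policy.

**Algorithm 3** HyperCover

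For $t=1,\dots,T$:

1. Draw two independent round-$t$ samples $\mathcal D$ and $\tilde{\mathcal D}$.
2. For $h\le H-3$, set $b_h=\min(1,\kappa\sigma_h)$ with $\sigma_h=\text{Features}(\mathcal D_h)$. Set the remaining $b_h$ to zero.
3. Set $\pi_t=\text{Plan}(b,\tilde{\mathcal D})$.

Finally, draw one more round-$T$ sample $\mathcal D$. Given the reward $r$, return $\hat\pi=\text{Plan}(r,\mathcal D)$.

### A.2 PARAMETERS

For sufficiently large absolute constants $C_1,C_2,C_3$, chosen in this order, set
$$\tau=\frac1{1500A^4dm},\qquad\gamma=\frac\tau{100},\qquad k=\lceil C_1d\log(d/\tau)\rceil,\qquad M=\Big\lceil\frac{C_2(d+L)}{\tau^2}\Big\rceil,$$
$$\lambda_0=C_3k^2L,\qquad\lambda=\lambda_0/\gamma^2,\qquad\lambda'=4d\lambda,\qquad\alpha=4H\sqrt{\lambda'},$$
$$\kappa=4A\sqrt{Ad}\,\alpha,\qquad n=\big\lceil(70A^2H^2\alpha/\varepsilon)^2dk\big\rceil.$$
Let $T$ be the least positive integer with $2^T>(1+n(T+1)H)^{dH}$. Here $L$ is any number with $L\ge\log(3NdAHT/\delta)$. Since $T$ grows only logarithmically in $L$, we may take $L=O(\log(2NdAH/(\varepsilon\delta)))$.

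## B PROOF OF THEOREM 1

**Theorem 1** (Formal statement). *Let $\varepsilon,\delta\in(0,1)$. Suppose that Assumption 1 holds, that (2.1) is solved exactly, and that (4.1) is solved with accuracy $\eta\le\tau/4$. Then Algorithm 3 satisfies $J(\hat\pi)\ge\max_\pi J(\pi)-\varepsilon$ with probability at least $1-\delta$. It uses*
$$M=O\big(A^8d^2m^2(d+L)\big)\qquad\text{and}\qquad\tilde O\big(A^{12}d^9m^2H^{10}L/\varepsilon^2\big)\ \text{episodes}.$$
*It solves $\tilde O(d^2H^2)$ regressions, and all other computation takes polynomially many arithmetic operations and feature evaluations. Here $\tilde O$ hides logarithms of $d,A,H,L$ and $1/\varepsilon$.*

Fix a round $t$ and define the unnormalized measure
$$\rho_h=n\sum_{i<t}\sum_{j<h}\big(\text{law of }x_h\text{ under }\pi_i^j\big).$$
Define $\rho_h^+$ in the same way with $j\le h$. Then $\rho_h\le\rho_h^+$, and $\rho_{h+1}$ is obtained from $\rho_h^+$ by one transition followed by a uniform action. The laws of the inputs $x_i$ of $\mathcal D_h$ sum to $\rho_h$, and those of the $x_i'$ sum to at most $\rho_{h+1}$.

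Write $\|g\|_\rho^2=\int g^2\,d\rho$. Bold letters denote vectors of values on the dataset. Let $\mathcal Tf(x)=\mathbb E[f(x')\mid x]$, where the action in $x'$ is uniform. Splitting into positive and negative parts in Assumption 1 gives
$$f=\langle\phi',\theta\rangle\quad\Longrightarrow\quad\mathcal Tf=\langle\phi_h^\star,w_f\rangle\ \text{ with }\ \|w_f\|\le2\sqrt d\,\|\theta\|.\tag{B.1}$$

### B.1 CONCENTRATION

**Lemma 2.** *With probability at least $1-\delta$, the following hold for every dataset drawn by the algorithm, all $\phi',\phi^{(0)},\dots,\phi^{(k)}\in\Phi$, and all functions $e=\sum_{j=0}^k\langle\phi^{(j)},w_j\rangle$ and $f=\langle\phi',\theta\rangle$.*

*(a) $\big|\sum_ie(x_i)\big(f(x_i')-\mathcal Tf(x_i)\big)\big|\le\sqrt{d\lambda_0}\,\|\mathbf e\|\,\|\theta\|$.*

*(b) In Algorithm 2, $\big|\sum_ie(x_i)\big(V_{h+1}(s_i')-P_hV_{h+1}(x_i)\big)\big|\le H\sqrt{d\lambda_0}\,\|\mathbf e\|$.*

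*(c) $\|e\|^2_{\rho_h}\le2\|\mathbf e\|^2+\lambda_0\sum_j\|w_j\|^2$ and $\|\mathbf f\|^2\le2\|f\|^2_{\rho_{h+1}}+\lambda_0\|\theta\|^2$.*

*(d) In every hypermodel regression, $\|ZZ^\top-\Omega\|\le\tau/4$ for all pairs $(\phi,\phi')$.*

*Proof.* Condition on the previous rounds, and fix the feature maps.

(a) Condition also on the inputs $x_i$. For fixed unit vectors $\mathbf e$ and $\theta$, Hoeffding's inequality bounds the sum by $u$, except with probability $2e^{-u^2/2}$. The sum is bilinear in vectors from spaces of dimensions at most $(k+1)d$ and $d$. Take $1/4$-nets of the two spheres and a union bound over the $N^{k+2}$ choices of maps. This gives the uniform bound $O(\sqrt{k(d+L)})\le\sqrt{d\lambda_0}$.

(b) The function $V_{h+1}$ takes values in $[0,H]$ and is independent of the dataset used at stage $h$. The same argument applies.

(c) We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $D\times D$ matrices have norm at most $r$ and their sum has mean $I$, then the sum has spectrum in $[1/2,2]$, except with probability $2De^{-1/(8r)}$.

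Concatenate the $k+1$ maps. Let $\hat S$ be their empirical Gram matrix and $S$ its mean. Whiten by $S+\lambda_0I$, and split $\lambda_0I$ into small deterministic summands. The bound applies with $r=(k+1)/\lambda_0$, and it yields $S\preceq2\hat S+\lambda_0I$ and $\hat S\preceq2S+\lambda_0I$. Our choice of $\lambda_0$ pays for the union over $N^{k+1}$ tuples. The second inequality of (c) is the same argument at the points $x_i'$.

(d) Condition on the data and on $B$. By (4.4), $ZZ^\top$ is the sample covariance of $M$ Gaussian vectors with covariance $\Omega$. We have $\|\Omega\|\le2$ because $\|K\|\le1$. For $M\ge d+u$, the error is $O(\sqrt{(d+u)/M})$, except with probability $2e^{-u}$ (Vershynin, 2018, Theorem 4.6.1). Take $u$ to be a large multiple of $L$, and take a union bound over the $N^2$ pairs.

There are $O(THk)$ events in total. For any prescribed constant $C$, each fails with probability at most $e^{-CL}$ once $C_2$ and $C_3$ are large. □

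The rest of the proof is deterministic on this event. We will use the basic inequality for (2.1). Suppose the labels are $\mathbf g+\boldsymbol\epsilon$ with $g=\langle\phi_h^\star,w\rangle$, the fit is $\hat g=\langle\hat\phi,\hat w\rangle$, and $|\boldsymbol\epsilon^\top(\hat{\mathbf g}-\mathbf g)|\le\zeta\|\hat{\mathbf g}-\mathbf g\|$. Comparing the losses of $\hat g$ and $g$, and using $2\zeta u\le u^2/2+2\zeta^2$, gives
$$\tfrac12\|\hat{\mathbf g}-\mathbf g\|^2+\lambda_0\|\hat w\|^2\le2\zeta^2+\lambda_0\|w\|^2.\tag{B.2}$$

### B.2 THE HYPERMODEL LEARNS SUFFICIENT FEATURES

**Lemma 3.** *If Algorithm 1 leaves the loop in step 3, then $\|K(\phi,\phi')\|\le2m\tau$ for all $\phi,\phi'\in\Phi$.*

*Proof.* By Lemma 1 and Lemma 2(d), the best gain of a pair is within $m\tau/4$ of $m$ plus the sum of the $m$ largest singular values of its matrix $K$. The returned pair has $\|K\|<\tau$, so its gain is at most $m+5m\tau/4$.

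Let $K^\star\le1$ be the largest value of $\|K(\phi,\phi')\|$. The accuracy of the solver gives
$$m+\tfrac54m\tau\ \ge\ (1-\eta)\big(m+K^\star-\tfrac14m\tau\big)\ \ge\ m+K^\star-\tfrac14m\tau-2m\eta.$$
Now use $\eta\le\tau/4$. □

**Lemma 4.** *The output of Algorithm 1 satisfies $\|\sigma_h\|^2_{\rho_h}\le2k$. Moreover, let $f=\langle\phi',\theta\rangle$ with $\phi'\in\Phi$, and put $R^2=2\|f\|^2_{\rho_{h+1}}+2\lambda'\|\theta\|^2$. There is a function $e$ such that*
$$|\mathcal Tf|\le2R\,\sigma_h+|e|\ \text{ everywhere},\qquad\|e\|^2_{\rho_h}\le11m\tau R^2.$$

*Proof.* Call $f$ *normalized* if $\theta^\top\Lambda'\theta=\|\mathbf f\|^2+\lambda'\|\theta\|^2\le1$, and write $g=\mathcal Tf$.

*Step 1: normalized functions.* For normalized $f$, (B.1) gives $\lambda\|w_f\|^2\le1$, that is, $\lambda_0\|w_f\|^2\le\gamma^2$. Lemma 2(a) gives
$$|\mathbf e^\top(\mathbf f-\mathbf g)|\le\gamma\|\mathbf e\|\tag{B.3}$$
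for every $e$ built from at most $k+1$ maps in $\Phi$. Taking $e=g$ shows that $\|\mathbf g\|\le1+\gamma$.

The function chosen in step 4 of the algorithm is normalized. By (B.2), the appended feature $\hat g=\langle\hat\phi,\hat w\rangle$ satisfies
$$\|\hat{\mathbf g}-\mathbf g\|^2\le6\gamma^2,\qquad\lambda_0\|\hat w\|^2\le3\gamma^2.\tag{B.4}$$

*Step 2: the loop ends in step 3.* Suppose a feature is appended. Since $\|K\|\ge\tau$, there is a vector $\mathbf v$ in the column span of $F$ with $\|\mathbf v\|\le1$ and $\mathbf v^\top B\mathbf f\ge\tau$. By (4.2), $B\mathbf v$ lies in the span of $\mathbf v$ and the columns of $\Psi$, so (B.3) applies to it. Hence $\|B\mathbf g\|\ge\tau-\gamma$. Since $0\preceq B\preceq I$,
$$\hat{\mathbf g}^\top B\hat{\mathbf g}\ge\|B\hat{\mathbf g}\|^2\ge(\tau-\gamma-\sqrt6\gamma)^2\ge0.8\tau^2.$$
By the matrix determinant lemma, $\det(I+\Psi\Psi^\top/\tau^2)$ grows by a factor of at least $1.8$.

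Suppose $k$ features were appended. Every column of $\Psi$ has norm at most $2$. It also lies within $\sqrt6\gamma$ of the column span of the design matrix of $\phi_h^\star$, which has dimension at most $d$. So the top $d$ squared singular values of $\Psi$ are each at most $4k$, and the others sum to at most $6k\gamma^2$. Therefore
$$1.8^k\le(1+4k/\tau^2)^d\exp(6k\gamma^2/\tau^2).$$
This implies $k\le2d\log(1+4k/\tau^2)$, which is false for large $C_1$. Thus Lemma 3 applies to the final $B$.

*Step 3: the final features predict every test function.* Let $f$ be normalized. Then $\|\mathbf g\|^2+\lambda\|w_f\|^2\le4$, so Lemma 3 for the pair $(\phi_h^\star,\phi')$ gives $\mathbf g^\top B\mathbf f\le4m\tau$. Applying (B.3) to $B\mathbf g$ yields $\mathbf g^\top B\mathbf g\le5m\tau$.

Put $c=\Gamma^{-1}\Psi^\top\mathbf g$ and $e=g-\langle\psi,c\rangle$. The ridge identities give
$$\|\mathbf e\|^2+\tau^2\|c\|^2=\mathbf g^\top B\mathbf g\le5m\tau,\qquad c^\top\Gamma c=\|\mathbf g\|^2-\mathbf g^\top B\mathbf g\le4.$$
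By Cauchy–Schwarz, $|g|\le2\sigma_h+|e|$. By Lemma 2(c) and (B.4),
$$\|e\|^2_{\rho_h}\le2\|\mathbf e\|^2+\gamma^2+3\gamma^2\|c\|^2\le11m\tau.$$
For general $f$ with $\theta\ne0$, Lemma 2(c) shows that $f/R$ is normalized, and the claim follows by scaling.

Finally, Lemma 2(c) and (B.4) give $\|\langle\psi,c\rangle\|^2_{\rho_h}\le2c^\top\Gamma c$ for *every* vector $c$. Thus $\int\psi\psi^\top d\rho_h\preceq2\Gamma$, and $\|\sigma_h\|_{\rho_h}^2\le2k$. □

### B.3 THE LEARNED UNCERTAINTY CONTROLS THE TRUE UNCERTAINTY

Add a dummy stage $0$ with one state-action pair, whose feature $\phi_0^\star$ is a unit vector and whose successor is the initial state. For $0\le h<H$ define
$$\Sigma_h=I+\int\phi_h^\star\phi_h^{\star\top}d\rho_h^+,\qquad u_h=\min\big(1,\ \alpha\|\phi_h^\star\|_{\Sigma_h^{-1}}\big).$$
Note that $\|u_h\|^2_{\rho_h^+}\le\alpha^2d$. Let $\chi_h$ be the indicator that $u_j(x_j)<1$ for all $j<h$, and set
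$$U(\pi)=\mathbb E^\pi\sum_{h=0}^{H-1}\chi_hu_h,\qquad\omega(\pi)=\mathbb E^\pi\sum_{h=0}^{H-1}\|\phi_h^\star\|_{\Sigma_h^{-1}}.$$
Considering the first stage at which $u_h=1$ shows that $\mathbb P^\pi(\chi_H=0)\le U(\pi)$.

**Lemma 5** (One step back). *Let $e$ be a $[0,1]$-valued function at stage $h\ge1$, and let $D^2\ge A\|e\|^2_{\rho_h}+d$. For every policy $\pi$,*
$$\mathbb E^\pi e\le D\,\mathbb E^\pi\|\phi^\star_{h-1}\|_{\Sigma_{h-1}^{-1}},\qquad\mathbb E^\pi[\chi_he]\le\frac D\alpha\,\mathbb E^\pi[\chi_{h-1}u_{h-1}].$$

*Proof.* Let $\bar e=\max_ae(\cdot,a)$. Jensen's inequality and the uniform action in $\rho_h$ give
$$\|P_{h-1}\bar e\|^2_{\rho^+_{h-1}}\le A\|e\|^2_{\rho_h}.\tag{B.5}$$
Hence $\|\mu_{h-1}(\bar e)\|_{\Sigma_{h-1}}\le D$, and $P_{h-1}\bar e\le D\|\phi_{h-1}^\star\|_{\Sigma_{h-1}^{-1}}$. This proves the first claim. For the second, $\chi_h$ is determined by $x_0,\dots,x_{h-1}$. When it equals $1$, we have $\chi_{h-1}=1$ and $\alpha\|\phi^\star_{h-1}\|_{\Sigma_{h-1}^{-1}}=u_{h-1}$. □

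**Lemma 6.** *For every policy $\pi$,*
$$\tfrac34U(\pi)\le3A\alpha\sqrt{d/n}+\mathbb E^\pi\sum_h\chi_hb_h.$$

*Proof.* For $h\le2$, the law of $x_h$ under $\pi$ is at most $(A^2/n)\rho_h^+$, because the sample includes the uniform policy. Hence $\mathbb E^\pi u_h\le A\alpha\sqrt{d/n}$.

Now let $1\le h\le H-3$, and put $f=P_{h+1}\max_au_{h+2}(\cdot,a)$. Then $f=\langle\phi^\star_{h+1},\theta\rangle$ with $\|\theta\|^2\le d$, and $\|f\|^2_{\rho_{h+1}}\le A\alpha^2d$ by (B.5). Lemma 4 therefore applies with $R^2\le4A\alpha^2d$, so that $2AR\le\kappa$. Since $f\ge0$,
$$\mathbb E^\pi[u_{h+2}\mid x_0,\dots,x_h]\le\min\big(1,A\,\mathcal Tf(x_h)\big)\le b_h(x_h)+e'(x_h),$$
where $e'=\min(1,A|e|)$. By the choice of $\tau$,
$$A\|e'\|^2_{\rho_h}+d\le44A^4dm\tau\alpha^2+d\le\alpha^2/16.$$
Using $\chi_{h+2}\le\chi_h$ and Lemma 5, we obtain
$$\mathbb E^\pi[\chi_{h+2}u_{h+2}]\le\mathbb E^\pi[\chi_hb_h]+\tfrac14\mathbb E^\pi[\chi_{h-1}u_{h-1}].$$
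Summing over $h$ proves the lemma. □

### B.4 PLANNING AND COMPLETION OF THE PROOF

**Lemma 7.** *Run Algorithm 2 with rewards $r_h\in[0,1]$ on a sample from round $t$ or a later round, and let $\pi'$ be its output. With $\chi$, $U$ and $\omega$ defined for round $t$,*

*(a) $\mathbb E^\pi\sum_h\chi_hr_h\le\mathbb EV_1(s_1)+U(\pi)/4$ for every $\pi$;*

*(b) $\mathbb EV_1(s_1)\le\mathbb E^{\pi'}\sum_hr_h+\alpha\,\omega(\pi')/4$;*

*(c) $\mathbb EV_1(s_1)\le\mathbb E^{\pi'}\sum_hr_h+(H+\frac14)\,U(\pi')$.*

*Proof.* Let $e_h=|\hat p_h-P_hV_{h+1}|/H\in[0,1]$, with $e_H=0$ and $V_{H+1}=0$. Apply (B.2) to the labels divided by $H$. By Lemma 2(b), its right side is at most $3d\lambda_0$. Clipping only reduces the error, and the measures $\rho_h$ increase with the round. Hence Lemma 2(c) gives $\|e_h\|^2_{\rho_h}\le13d\lambda_0$. Lemma 5 then applies with $D=\sqrt{\lambda'}=\alpha/(4H)$, so for every $\pi$,
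$$H\,\mathbb E^\pi\sum_he_h\le\frac\alpha4\,\omega(\pi),\qquad H\,\mathbb E^\pi\sum_h\chi_he_h\le\frac14U(\pi).$$

For (a), use $V_{h+1}\ge0$ to telescope
$$\chi_hV_h\ge\chi_h(r_h-He_h)+\chi_{h+1}P_hV_{h+1}.$$
For (b), telescope $V_h\le r_h+He_h+P_hV_{h+1}$, which holds at the greedy action. For (c), start from $V_1\le\chi_1V_1+H(1-\chi_1)$. Then use $V_H=r_H$ and, for $h<H$,
$$\chi_hV_h\le r_h+H\chi_he_h+\chi_{h+1}P_hV_{h+1}+H(\chi_h-\chi_{h+1})$$
at the greedy action. The truncation terms sum in expectation to $H\,\mathbb P^{\pi'}(\chi_H=0)\le HU(\pi')$. □

*Proof of Theorem 1.* Passing from round $t$ to round $t+1$ adds at least $n\mathbb E^{\pi_t}[\phi_h^\star\phi_h^{\star\top}]$ to $\Sigma_h$. If $n\mathbb E^{\pi_t}\|\phi_h^\star\|^2_{\Sigma_h^{-1}}>1$ for some $h$, then $\prod_h\det\Sigma_h$ at least doubles. This product stays between $1$ and $(1+n(T+1)H)^{dH}$. By the choice of $T$, some round $t\le T$ has no such $h$. Fix that round. Then $\omega(\pi_t)\le H/\sqrt n$.

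Lemma 4 gives $\|b_h\|^2_{\rho_h}\le2k\kappa^2$. By Lemma 5,
$$\mathbb E^{\pi_t}\sum_hb_h\le2\kappa\sqrt{Ak}\,\omega(\pi_t).$$
Combine this with Lemma 6 and with Lemma 7(a,b) for the rewards $b$. For every $\pi$,
$$\tfrac12U(\pi)\le3A\alpha\sqrt{d/n}+\big(2\kappa\sqrt{Ak}+\alpha/4\big)H/\sqrt n.$$
Consequently $U(\pi)\le23A^2H\alpha\sqrt{dk/n}\le\varepsilon/(3H)$.

For the true reward, $J(\pi)\le\mathbb E^\pi\sum_h\chi_hr_h+HU(\pi)$. Lemma 7(a,c), applied to the final call of Algorithm 2, now gives
$$J(\pi)-J(\hat\pi)\le\big(H+\tfrac14\big)\big(U(\pi)+U(\hat\pi)\big)\le\varepsilon.$$

The algorithm uses $O(nT^2H^2)$ episodes and $O(THk)$ regressions. The stated bounds follow from $k=\tilde O(d)$, $T=\tilde O(dH)$ and $\lambda'=\tilde O(A^8d^5m^2L)$. □

## C PROOF OF THEOREM 2

A *black-box learner* knows the state and action spaces and the reward. It accesses the MDP and the class $\Phi=\{\phi_1,\dots,\phi_N\}$ through four operations.

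1. It runs an episode.
2. It evaluates $\phi_j(x)$ for a chosen $j$ and $x$.
3. It makes a *single-stage query*. It supplies a list of inputs from one stage and an arbitrary real-valued loss of the feature values on that list. It receives the smallest minimizing index $j$ and the values of $\phi_j$ on the list.
4. It solves (4.1), on any set of stages, with index dimension at most $M$.

A learner has *budget* $q$ if it performs at most $q$ operations and each query lists at most $q$ inputs.

Operation 3 includes exact scalar regression with arbitrary labels and priors. With frozen targets and stage-wise hidden layers, it therefore covers the training of DQN and of each separate member of an ensemble. It also covers hypermodels of any index dimension that are not shared between stages.

**Theorem 2** (Formal statement). *For all $H\ge2$, $N,M,q\ge1$ and $\eta\in(0,1]$, there are an $\eta$-accurate solver and a random pair consisting of an MDP and a class $\Phi$ with the following properties. Assumption 1 holds with $d=A=2$, and the optimal value is $1$. Every learner with budget $q$ collects a nonzero reward with probability at most*
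$$q\big(2^{2-H}+H(5/\eta)^{2M}/N\big).$$
*If operation 4 is not used, the factor $(5/\eta)^{2M}$ can be dropped.*

### C.1 A SMALL INDEX CAN BE ENUMERATED

Consider a query with index dimension $M'\le M$. We may replace the width by $\min(m,M')\le2$. By a volume argument, the matrices $\nu$ with orthonormal rows have an $\eta/2$-net in operator norm of size at most $(5/\eta)^{2M}$.

For fixed $\nu$, (4.1) splits over the stages, and each part is solved by one single-stage query. Let the solver try every $\nu$ in the net and return the best solution.

To check its accuracy, take optimal features. Let $Z_m$ be the best rank-$m$ approximation of their matrix $Z$, and let the rows of $\nu$ be the top right singular vectors. For a net point $\nu'$ within $\eta/2$ of $\nu$,
$$\|Z\nu'^\top\|_F\ge\|Z_m\nu'^\top\|_F\ge(1-\eta/2)\|Z_m\|_F.$$
By Lemma 1, the solver is $\eta$-accurate.

It is therefore enough to treat learners that use only operations 1–3, with at most $q$ episodes and at most $q'=q(5/\eta)^{2M}$ other operations per stage. Each such operation *touches* one index, namely the one evaluated or returned.

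### C.2 THE HARD INSTANCE

The actions are $0$ and $1$. Each stage $h<H$ has $S$ states. Stage $H$ has two states, *win* and *lose*, and the only reward is $1$ at *win*.

For every index $j$ and every state $s$ at stage $h<H$, draw an independent label $\ell_j(s)$. It equals $0$ or $1$ with probability $2^{-h}$ each, and $\perp$ otherwise. Set $\phi_j(s,a)=(1,0)$ if $a=\ell_j(s)$, and $\phi_j(s,a)=(0,1)$ otherwise. At stage $H$, set $\phi_j=(0,1)$ for all $j$.

Draw independent uniform indices $I_1,\dots,I_{H-1}$, and set $\phi_h^\star=\phi_{I_h}$. A state at stage $h<H$ is *alive* if $\ell_{I_h}(s)\ne\perp$, and *dead* otherwise. The state *win* is alive and *lose* is dead. The initial state is uniform. If $a_h=\ell_{I_h}(s_h)$, the next state is uniform among the alive states. Otherwise it is uniform among the dead states.

Condition on both classes being nonempty at every stage $h\ge2$. This event has probability tending to $1$ as $S\to\infty$. Assumption 1 holds, with $\mu_h(v)$ the pair of averages of $v$ over the two classes. Every initial state is alive, so the optimal value is $1$.

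### C.3 THE TRUE FEATURES ARE NOT FOUND

*Step 1: an idealized experiment.* Give each episode independent fair bits $o_1,\dots,o_{H-1}$. At stage $h<H$, show a uniformly random state among those not yet visited or queried. Overwrite its label under $I_h$ by $o_h$ if $a_{h'}=o_{h'}$ for all $h'<h$, and by $\perp$ otherwise. The episode wins if all its actions before stage $H$ match the bits.

Compare the joint laws of the indices, the final label table and the transcript in the real and idealized experiments. Consider a run that never visits a previously mentioned state. A visit to a class of prior probability $p$ contributes a factor $1/|\text{class}|$ in the real experiment. In the idealized experiment it contributes $1/(p(S-l))$, where $l\le q^2+q$ counts the states of that stage already mentioned. The other factors agree, apart from the conditioning in Appendix C.2.

As $S\to\infty$, such runs have probability tending to $1$, and $|\text{class}|/(pS)\to1$ in probability. The total variation distance therefore tends to $0$. Fix $S$ so that it is at most $2^{1-H}$, and work in the idealized experiment.

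*Step 2: hybrids.* Using the same random numbers, define a *blind run*. In it, every episode is reported as lost. At each stage $h$, queries minimize only over $j\ne I_h$, and evaluations of $\phi_{I_h}$ return $(0,1)$. Define *run $h$* in the same way, except that operations at stage $h$ are answered truthfully.

In run $h$, the bits of an episode can affect the transcript only through the label of its stage-$h$ state. That label becomes accessible only after $a_1,\dots,a_{h-1}$ have been chosen. Conditionally on the indices, the original table, the stage-$h$ labels of earlier episodes and the transcript so far, it therefore equals $0$ or $1$ with probability $2^{-h}$ each.

This is exactly the law of the unread label that it overwrites. Omitting the overwriting thus leaves the joint law of $I_h$ and the transcript unchanged. Without overwriting, run $h$ makes no use of $I_h$. Hence $I_h$ is independent of its transcript, and
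$$\mathbb P(\text{run }h\text{ touches }I_h\text{ at stage }h)\le q'/N.$$

*Step 3: conclusion.* Suppose that no run $h$ touches $I_h$ at stage $h$. If the smallest minimizer of a query is not $I_h$, then removing $I_h$ does not change the answer. By induction over the operations, all the runs have the same transcript as the blind run. The idealized experiment also has this transcript until its first win.

The blind transcript is independent of all the bits. So the probability that one of its episodes matches all $H-1$ bits is at most $q2^{1-H}$. The real learner therefore wins with probability at most
$$2^{1-H}+q2^{1-H}+Hq'/N\le q\big(2^{2-H}+H(5/\eta)^{2M}/N\big).$$
Without operation 4, we may take $q'=q$. □
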